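# Small-Loss Adversarial Online Control for Unknown Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online control of an unknown stable linear system whose disturbances and convex costs are chosen by an adversary. Both model-based and data-driven methods are known to achieve regret $\tilde O(T^{2/3})$, and this bound stays the same when some reference policy has very small cost. In this work, we replace the horizon $T$ by the total cost $J^*$ of the best reference policy. Our algorithm runs on a single trajectory, needs neither controllability nor knowledge of $J^*$, and has regret $\tilde O((1+J^*)^{2/3})$ with high probability. The regret is therefore polylogarithmic in $T$ whenever $J^*$ is. We prove that the exponent $2/3$ is optimal, and we extend the guarantee to output feedback.

## 1 Introduction

A controller that learns from its own data pays for the experiments it performs. Adversarial online control measures this price without statistical assumptions. The learner faces the problem

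$$\min\ J=\sum_{t=0}^{T-1}c_t(x_t,u_t)\qquad\text{s.t.}\quad x_{t+1}=Ax_t+Bu_t+w_t,\tag{1}$$

where the disturbances $w_t$ and the convex costs $c_t\ge0$ are arbitrary. Its regret is $J-J^*$, where $J^*$ is the cost of the best policy in a reference class.

When $(A,B)$ is known, regret $\tilde O(\sqrt T)$ is achievable [1], even against general policy classes [2]. When $(A,B)$ is unknown, model-based methods give $\tilde O(T^{2/3})$ [3, 4, 5]. Liu and Chen [6], whose work is the closest to ours, obtain this rate with a data-driven algorithm that assumes controllability and resets the system repeatedly. The faster rate $\tilde O(\sqrt T)$ is known for strongly convex smooth costs [7] and for stochastic disturbances [8]. Guarantees that scale with the instance, such as a finite gain [9] or a competitive ratio [10], concern quadratic regulation and allow a multiplicative factor larger than one.

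The regret bounds above grow polynomially in $T$ even if $J^*=0$. This case arises when the cost penalizes only departures from a safe region and some policy stays inside that region. Explore-then-commit does not benefit from it in the existing analyses. After $T_s$ steps of exploration they charge an error $T_s^{-1/2}$ at every step, which gives $T_s+T/\sqrt{T_s}$ for every $J^*$. In prediction with expert advice, by contrast, *small-loss* bounds that scale with $J^*$ are classical [11]. This leads to the following question.

*With unknown dynamics, adversarial disturbances and general convex costs, can the regret be 1) sublinear in the cost of the best policy, and 2) only polylogarithmic in the horizon?*

We answer it affirmatively, with three contributions. First, we prove regret $\tilde O((1+J^*)^{2/3})$ in the setting of [6], without resets or controllability. Since $J^*=\tilde O(T)$, this contains the rate of [6, Theorem 3]. It is polynomially smaller whenever $J^*\le T^{1-c}$ for a fixed $c>0$. To our knowledge it is the first small-loss bound for this problem. Second, we show that no algorithm attains a smaller power of $J^*$, even with Lipschitz costs and unbounded inputs. Third, we obtain the same guarantee under output feedback. Our results concern regret only. We do not give a polynomial-time implementation, and the logarithmic factors have high degree.

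Several ingredients come from earlier work. Discarding controllers through costs evaluated on recorded data is the idea of unfalsified control [12], which also has an ellipsoidal version [13]. Our changes of coordinates are Youla and dual Youla transformations [14], and our updates are shallow ellipsoid cuts [15]. Exploring within a shrinking region is familiar from bandit convex optimization [16]. The lower bound adapts the multi-scale random walk of [17]. The new elements are an exploration schedule driven by cost and an invariance argument that turns a failure to improve the model into an improvement of the controller.

Section 2 states the problem, and Section 3 treats a known system. Section 4 describes the algorithm. Section 5 contains the upper and lower bounds, Section 6 covers output feedback, and Section 7 concludes.

*Notations.* For vectors and matrices, $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm. We write $(a;b)$ for vertical stacking, $a_+=\max\{a,0\}$, and $\operatorname{conv}$ for the convex hull. All signals vanish at negative times.

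## 2 Problem Formulation and Preliminaries

### 2.1 Problem Formulation

In (1), let $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$ and $x_0=0$. After playing $u_t$, the learner observes $x_{t+1}$ and the function $c_t$. The adversary is oblivious: the sequence $(w_t,c_t)$ is fixed in advance. The analysis in [6] likewise needs the disturbances to be independent of the random inputs.

**Assumption 1.** $\|A^k\|\le\kappa\rho^k$ for all $k\ge0$, where $0<\rho<1$.

**Assumption 2.** $\|w_t\|\le\varepsilon$ for all $t$.

**Assumption 3.** Each $c_t$ is convex and nonnegative. For some $G\ge1$, we have $c_t(0)\le G$, and every subgradient at a point $s$ has norm at most $G\max\{1,\|s\|\}$.

Let $z_t=\sum_{i<t}A^iw_{t-1-i}$ be the accumulated disturbance. We use the reference class of [6].

**Definition 2.1.** Let $\mathbb M$ be a compact set of tuples $M=(M^{(1)},\dots,M^{(L)})$ with $\|M^{(i)}\|\le D$. The accumulated disturbance-action controller (ADAC) $M$ plays $u_t=\sum_{i=1}^LM^{(i)}z_{t+1-i}$. Let $M^*\in\mathbb M$ have the least total cost, let $c_t^*$ be its cost at time $t$, and put

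$$J^*=\sum_tc_t^*,\qquad \mathtt{rgt}_T=\sum_tc_t(x_t,u_t)-J^*.$$

The learner knows $T,L,G$, a confidence level $\delta\in(0,1)$, and a number $\beta\ge2$ that bounds $\kappa,\|B\|,\varepsilon,D$ and $1/(1-\rho)$.

**Remark 2.1.** The bound on $c_t(0)$, which [6] does not impose, is only a normalization. All reference trajectories, and by Theorem 1 our own, lie in a ball $\mathcal S$ whose radius is polylogarithmic in $T$ and independent of $G$. Replacing $c_t$ by $(c_t-\min_{\mathcal S}c_t)_+$ preserves the regret and does not increase $J^*$. It gives Assumption 3 with a polylogarithmically larger $G$.

### 2.2 Filter Representation of LTI Systems

A *filter* is a matrix sequence $F=(F_k)_{k\ge0}$ acting by $(F\xi)_t=\sum_kF_k\xi_{t-k}$. Products of filters are convolutions, and $F$ is *strictly causal* if $F_0=0$. With $\Phi_0=0$ and $\Phi_k=A^{k-1}B$, system (1) becomes

$$x=z+\Phi u,\tag{2}$$

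and an ADAC is $u=Mz$ for a filter $M$ with $L$ coefficients. Put

$$\iota=\lceil\log_2(T/\delta)\rceil+2,\quad H_0=L+\lceil20\beta\iota\rceil,\quad \varrho=2^{-1/H_0},\quad H=20\iota H_0,\quad d=(n+m)^2H.$$

The norm $|F|=\sum_k\varrho^{-k}\|F_k\|$ is submultiplicative. Let $[F]$ be the truncation of $F$ to lags $k<H$. Then $[FF']=[[F][F']]$, and

$$\|(F\xi)_t\|\le|F|\sup_k\varrho^k\|\xi_{t-k}\|,\qquad \|((F-[F])\xi)_t\|\le T^{-20}|F|\sup_{s\le t}\|\xi_s\|.\tag{3}$$

The Euclidean norm $|F|_2=(\sum_{k<H}\varrho^{-2k}\|F_k\|_F^2)^{1/2}$ is within a factor $\sqrt d$ of $|[F]|$. We use three spaces of truncated filters:

- $\mathcal W$, the $m\times n$ filters, which represent controllers;
- $\mathcal D$, the strictly causal $n\times m$ filters, which represent model errors;
- $\mathcal X$, the strictly causal $n\times n$ filters.

Filters are truncated whenever they are regarded as elements of a truncated space. In particular, any product of $H$ elements of $\mathcal X$ is zero.

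In the lemmas and proofs, $a\lesssim b$ and $a=\tilde O(b)$ hide a factor $(\beta Gd)^c$ with $c$ an absolute constant. We set $\omega=\lceil\beta Gd\rceil^{c_0}$ for an absolute integer $c_0$. Powers of $\omega$ are never hidden, so none of the finitely many exponents $c$ depends on $c_0$. We fix $c_0$ large enough that every hidden factor is at most $\sqrt\omega$.

## 3 Simplified Setting: Control with a Known Impulse Response

We first recall continuous exponential weights [11]. On a Euclidean ball $\mathcal K$ of dimension at most $d$, let $\pi_t$ be the density proportional to $\exp(-\sum_{s<t}\ell_s/N)$. Let $\bar W_t$ be its mean, and let $\bar\ell_t=\mathbb E_{\pi_t}\ell_t$.

**Lemma 3.1.** Consider any sequence of at most $T$ convex losses $\ell_t:\mathcal K\to[0,b]$, with $N\ge2b$. Then $\ell_t(\bar W_t)\le\bar\ell_t$. Moreover, for every $W\in\mathcal K$ and every norm,

$$\Big(1-\frac bN\Big)\sum_t\bar\ell_t\le\sum_t\ell_t(W)+b+Nd\ln T,\qquad \|\bar W_{t+1}-\bar W_t\|\le\operatorname{diam}(\mathcal K)\frac{\bar\ell_t}N.$$

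If $\Phi$ is known, then $z$ is observed. The learner can use $\ell_t(W)=c_t(z_t+(\Phi Wz)_t,(Wz)_t)$ and play $u_t=(\bar W_tz)_t$. Xu [2] also follows an exponential-weights mean for known systems. By Lemma 3.1, learning and movement together cost $\tilde O(J^*/N+N)$.

If $\Phi$ is unknown, these losses carry an error at every step. We must make the sum of the errors small compared with $J^*$. Random inputs cannot be used for long, since they may cost a constant per step.

## 4 Online Adaptive Control with Cost-Driven Exploration

The algorithm runs in *epochs* with parameters $N=\omega^{32},2\omega^{32},4\omega^{32},\dots$ An epoch ends as soon as the learner's cost in it reaches $N^3$. Within an epoch we use

$$\gamma=\frac1{\omega^3N},\qquad h=\frac1{\omega^{15}N},\qquad R=\omega^{32}N^2,\qquad \tau=\omega^2N^3,\qquad p=\frac R\tau\le\omega^{-2}.$$

### 4.1 Estimation of the Impulse Response

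The epoch starts with $H_0+R$ independent uniform inputs from $\{\pm1\}^m$. We use a correlation estimate, as in [3, 6]. For $1\le k\le H_0$, let

$$\hat\Phi_k=\frac1R\sum_tx_tu_{t-k}^{\top},\tag{4}$$

where the sum is over the last $R$ of these steps. All other $\hat\Phi_k$ are zero.

### 4.2 Frames and Cuts

A *frame* consists of coordinates $(r;v)=P(x;u)$, where $P$ is an invertible filter, and Euclidean norms on $\mathcal W$ and $\mathcal D$. We denote both norms by $\|\cdot\|$. They induce on $\mathcal X$ the norm with unit ball

$$\operatorname{conv}\{YW:\ Y\in\mathcal D,\ W\in\mathcal W,\ \|Y\|\le1,\ \|W\|\le1\}.$$

The initial frame is

$$r=x-\hat\Phi u,\qquad v=u,\qquad \|W\|=\frac{|W|_2}{4\sqrt d\,\beta L},\qquad \|Y\|=\frac{|Y|_2}h.\tag{5}$$

Here $r$ is the residual of the current model, and $v$ is the deviation from the current controller. The norms measure the remaining uncertainty. We write $\|\cdot\|_*$ and $|\cdot|_*$ for the duals of $\|\cdot\|$ and $|\cdot|$.

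**Definition 4.1.** A *cut* is a linear functional $\lambda$ with $\|\lambda\|_*=1$ and $|\lambda|_*\le T^3$, of one of two kinds.

- A *controller cut* acts on $\mathcal W$ and satisfies $|\lambda(WX)|\le\gamma\|W\|\|X\|$ for all $W\in\mathcal W$, $X\in\mathcal X$.
- A *model cut* acts on $\mathcal D$ and satisfies $|\lambda(XY)|\le\omega^{-1}\|X\|\|Y\|$ for all $X\in\mathcal X$, $Y\in\mathcal D$.

A cut *retains* a point or set on which $\lambda\le1/\omega$.

To apply a cut, take the unit vector $E$ with $\lambda(E)=1$. A controller cut replaces $v$ by $v+Er/\omega$, and a model cut replaces $r$ by $r+Ev/\omega$. In both cases, $\lambda(\cdot)^2/\omega$ is added to the corresponding squared norm. The stored data are then expressed in the new coordinates.

### 4.3 Probes and Tests

The rest of the epoch is divided into *phases*, each with a fixed frame. At time $t$ the learner chooses $W_t\in\mathcal W$ and plays the input for which $v_t=(W_tr)_t$. For an $(n+m)\times n$ filter $\Theta$, it can then evaluate the convex function

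$$\hat F_t(\Theta)=c_t\big((P^{-1}[\Theta]r)_t\big).$$

Define

$$\mathcal B(a)=\{(I+X;W):\ \|X\|\le aN,\ \|W\|\le a\omega^{-2}\},\qquad \chi_t=\max_{\mathcal B(3)}\hat F_t.$$

Thus $\chi_t$ is the worst cost near the current controller when the model uncertainty is magnified about $N$ times. It serves as the clock of the phase. Let $V_0=0$ and $V_i=\omega^{-2}E_i$, where $(E_i)_{i\ge1}$ is an orthonormal basis of $\mathcal W$.

A *dyadic interval of level $j$* is a set of times $[a2^j,(a+1)2^j)$, with integers $a\ge0$ and $0\le j<\iota$. Algorithm 1 designates certain times as *ticks*. If a dyadic interval $U$ contains a tick of the phase, let $U^+$ be the part of $U$ strictly after its first such tick. Let $U^\circ$ be $U^+$ without its first $H$ steps.

**Algorithm 1 (one phase).**

1. Start exponential weights with parameter $N$ on $\{W\in\mathcal W:\|W\|\le2\}$.
2. On each *regular* step, meaning a step outside a probe, let $W_t$ be the current mean. Update the weights with the loss $\ell_t(W)=\hat F_t((I;W))$.
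3. Declare a *tick* when the sum of $\chi_t$ over the regular steps since the last tick, or since the start, reaches $\omega$. Stop at the $\tau$-th tick.
4. At each earlier tick, draw at most one pair $(j,i)$, each pair having probability $p$. If the tick is the first in its level-$j$ interval $U$, run a *probe of type $i$* by using $W_t=V_i$ on $U^+$. Abort the probe if its cost reaches $R$.

At the end of the phase, compute

$$\hat\Psi_i(\Theta)=\frac1R\sum_{\text{unaborted probes of type }i}\min\Big\{1,\sum_{t\in U^\circ}\hat F_t(\Theta)\Big\}.$$

The surviving models and controllers are

$$S_{\mathcal D}=\{Y\in\mathcal D:\ \|Y\|\le2,\ \ |\hat\Psi_i(\Theta(I-YV_i))-\hat\Psi_0(\Theta)|\le2h\ \text{ for all }i\text{ and }|\Theta|\le\omega\},$$

$$S_{\mathcal W}=\{W\in\mathcal W:\ \|W\|\le2,\ \ \hat\Psi_0((I;W))\le1/\omega\}.$$

A model survives if the disturbance it reconstructs looks the same under every type of probe. A controller survives if it is cheap on most recorded intervals.

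### 4.4 Algorithm Design

**Algorithm 2 (main algorithm).** If $T<\omega^{96}$, play $u_t=0$ throughout. Otherwise, run the following steps in each epoch until the epoch ends.

1. ***Stage 1.*** Play random inputs, compute (4), and form the frame (5).
2. ***Stage 2.*** Repeat:
   - Run Algorithm 1 and form $S_{\mathcal D}$ and $S_{\mathcal W}$.
   - If some model cut retains $S_{\mathcal D}$, apply it.
   - Otherwise, if some controller cut retains $S_{\mathcal W}$, apply it.

## 5 Theoretical Analysis

The following theorem is our main result.

**Theorem 1.** Under Assumptions 1–3, with probability at least $1-\delta$, Algorithm 2 satisfies

$$\mathtt{rgt}_T\le C\,(1+J^*)^{2/3},\qquad C=\operatorname{poly}(\beta,G,n,m,L,\log(T/\delta)).$$

On the same event, $\|x_t\|+\|u_t\|\le\operatorname{poly}(\beta,n,m,L,\log(T/\delta))$ for all $t$.

By Young's inequality, the total cost is then at most $(1+a)J^*+O(C^3/a^2)$ for all $a\in(0,1]$ simultaneously.

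The proof has three parts. We first show that an epoch contains few cuts and that the coordinates remain well conditioned. We then show that each phase has regret $N^2$ up to logarithmic factors. Finally, we show that each completed phase yields a cut that retains the true model or the best controller. The proofs of the lemmas are in Appendices A–D. Throughout, we consider an epoch with $N^2\le T$, so that $h\ge\omega/T$. Section 5.4 verifies this condition.

### 5.1 Estimation Errors and Stability

**Lemma 5.1.** If all earlier inputs are $\tilde O(1)$, then with conditional probability at least $1-\delta/(2T)$,

$$|\Phi-\hat\Phi|\le h/\sqrt d.\tag{6}$$

**Lemma 5.2.** Suppose that (6) holds in this and all earlier epochs. Then every frame of the epoch has the following properties.

(a) It results from $\tilde O(\omega)$ cuts.

(b) For $W\in\mathcal W$, $Y\in\mathcal D$ and $X,X'\in\mathcal X$,

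$$|W|\lesssim\|W\|,\qquad |Y|\lesssim h\|Y\|,\qquad |X|\lesssim h\|X\|,$$

$$\|WX\|\lesssim\gamma\|W\|\|X\|,\qquad \|XX'\|\lesssim\gamma\|X\|\|X'\|,\qquad \|XY\|\lesssim\omega^{-1}\|X\|\|Y\|.$$

(c) $|P|,|P^{-1}|\lesssim1$. The frame and the problem instance determine a strictly causal filter $\Delta$, a filter $K$ and a signal $\zeta$, with $|\Delta|\lesssim h$ and $|K|,\|\zeta_t\|\lesssim1$. Every trajectory satisfies

$$r=\zeta+\Delta v,\tag{7}$$

and the trajectory of $M^*$ also satisfies $v=Kr$.

(d) If each cut so far retained the $\Delta$ or $K$ of its own frame, then $\|\Delta\|,\|K\|\le2$.

(e) The inputs are well defined, and $x_t,u_t$ obey the bound in Theorem 1.

Part (b) and the Neumann series give, for $\|X\|\le1/(\omega\gamma)=\omega^2N$,

$$\|(I+X)^{-1}X'\|\le2\|X'\|,\qquad \|(I+X)^{-1}-I\|\le2\|X\|.\tag{8}$$

### 5.2 Regret of One Phase

Let the epoch start at time $t_1$. Let $t_2\le T$ be the largest time with $\sum_{t_1\le t<t_2}c_t^*\le N^3$. In Sections 5.2 and 5.3 we run the epoch until $t_2$, ignore its stopping rule, and set $c_t=0$ for $t\ge t_2$.

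We fix a phase in which Lemma 5.2 applies and $\|\Delta\|,\|K\|\le2$, and we condition on the history before it. The signal $\zeta$ is then deterministic, and so are the convex functions

$$F_t(\Theta)=c_t\big((P^{-1}[\Theta]\zeta)_t\big).$$

With $\Theta^*=(I;K)(I-\Delta K)^{-1}$, equations (3) and (7) give $F_t(\Theta^*)=c_t^*+\tilde O(T^{-20})$.

**Lemma 5.3.** With probability at least $1-\delta/(4T)$, every initial segment of the phase satisfies $\sum_t(c_t(x_t,u_t)-c_t^*)\lesssim\omega R$.

### 5.3 Existence of a Valid Cut

Let $\mathcal U$ be the family of dyadic intervals that contain one of the first $\tau-1$ ticks. Define

$$\psi_U(\Theta)=\min\Big\{1,\sum_{t\in U^\circ}F_t(\Theta)\Big\},\qquad \Psi=\frac1\tau\sum_{U\in\mathcal U}\psi_U.$$

Each time lies in $\iota$ dyadic intervals, and $\tau\ge\omega^2$. Assumption 3 therefore gives

$$|\Psi(\Theta)-\Psi(\Theta')|\le T|\Theta-\Theta'|\qquad\text{for }|\Theta|,|\Theta'|\le4\omega.\tag{9}$$

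The value of $\psi_U$ at a convex combination is at most the sum of its values at the combined points. By Carathéodory's theorem, every set $\mathcal S$ of truncated filters thus satisfies

$$\sup_{\operatorname{conv}\mathcal S}\Psi\le(d+1)\sup_{\mathcal S}\Psi.\tag{10}$$

**Lemma 5.4.** With probability at least $1-\delta/(2T)$, the conclusion of Lemma 5.3 holds and, if the phase is completed before $t_2$:

(i) $|\hat\Psi_i(\Theta)-\Psi(\Theta(I-\Delta V_i)^{-1})|\le h$ for all $i$ and all $|\Theta|\le2\omega$;

(ii) $\Psi(\Theta^*)\lesssim\omega^{-2}$;

(iii) some $\Theta^\dagger=(I+X^\dagger;W^\dagger)\in\mathcal B(4d)$ has $\Psi(\Theta^\dagger)\ge1/(4d)$.

The next lemma is the central step. When two different models both survive, $\Psi$ is almost invariant under the filter that converts one reconstruction into the other. Such invariances can be composed. If no model cut is available, there are enough of them to control perturbations much larger than the remaining uncertainty.

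**Lemma 5.5.** Suppose that (i) holds and no model cut retains $S_{\mathcal D}$. Then there is a convex set $\Gamma\subset I+\mathcal X$ such that:

(a) $I+X_1\cdots X_j\in\Gamma$ whenever $j\ge1$ and all $\|X_i\|\le6\omega/\gamma$;

(b) every $g\in\Gamma$ has $|g|\le2$, and $\Psi(\Theta g)\le(d+1)(\Psi(\Theta)+\omega^{-2})$ for all $|\Theta|\le\omega/4$.

**Lemma 5.6.** Suppose that (i)–(iii) hold. Then $\Delta\in S_{\mathcal D}$. If no model cut retains $S_{\mathcal D}$, then $K\in S_{\mathcal W}$ and some controller cut retains $S_{\mathcal W}$.

### 5.4 Regret Decomposition and Final Result

*Proof of Theorem 1.* If $T<\omega^{96}$, the total cost is at most $\omega^{97}$. Assume $T\ge\omega^{96}$. At most $T$ epochs and $T$ phases start. With probability at least $1-\delta$, the conclusions of Lemmas 5.1 and 5.4 therefore hold whenever their hypotheses do. We work on this event and proceed by induction over epochs.

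By Lemma 5.2(e), each step costs $\tilde O(1)$. An epoch after the first starts only if $(N/2)^3\lesssim T$. Hence $N^3\le\omega T$, and so $N^2\le T$, in every epoch.

Suppose that an epoch includes the time $t_2$. Then $M^*$ pays more than $N^3$ in it, and the learner pays at most $N^3+\tilde O(1)$. The regret of the epoch is at most $\tilde O(1)$.

Otherwise the epoch lies in $[t_1,t_2)$. By Lemmas 5.6 and 5.2(d), every completed phase ends with a cut, and $\|\Delta\|,\|K\|\le2$ throughout. By Lemma 5.2(a), there are $\tilde O(\omega)$ phases. Stage 1 costs $\tilde O(R)$. Lemma 5.3 then bounds the regret of the epoch by $\tilde O(\omega^2R)\le\omega^{35}N^2$.

Let $J$ be the learner's total cost. The last epoch has $N\le\max\{\omega^{32},2J^{1/3}\}$. Summing the geometric series gives

$$J-J^*\le C_1(1+J)^{2/3},\qquad C_1=2\omega^{99}.$$

If $1+J\le2(1+J^*)$, the theorem follows. Otherwise $(1+J)/2\le C_1(1+J)^{2/3}$, so $J\le8C_1^3$. ∎

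### 5.5 Optimality of the Exponent

The following lower bound is proved in Appendix E. Its instances satisfy the assumptions of [6] on the system, the disturbances and the costs. The learner's inputs are unrestricted.

**Theorem 2.** There are absolute constants $c_1,C_2>0$ with the following property. Let $T\ge2$ and $C_2\log^2T\le\Lambda\le T^{3/8}$. For every randomized algorithm there is an instance with

- a controllable pair $(A,B)$, $n=2$, $m=1$, $\|A\|\le1/2$, $\|B\|=1$ and $\|w_t\|\le3$,
- nonnegative, differentiable, convex, $4$-Lipschitz costs, and
- $J^*\le\Lambda$ for the class of all ADACs with $L=D=1$,

on which $\mathtt{rgt}_T\ge c_1\Lambda^{2/3}/\log T$ with probability at least $1/4$.

Taking $\Lambda=T^{3/8}$ rules out every bound $(1+J^*)^a\operatorname{polylog}T$ with $a<2/3$.

## 6 Control with Output Feedback

Suppose that the learner observes only $y_t=C_ox_t+\eta_t\in\mathbb R^{n_y}$ and pays $c_t(y_t,u_t)$. The matrix $C_o$ is unknown, the noise $\eta_t$ is oblivious, and $\|C_o\|,\|\eta_t\|\le\beta$. Let $z_t^o=C_oz_t+\eta_t$ be the output under zero input. As in [4, 6], the reference policies are $u=Mz^o$ with $M\in\mathbb M$.

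**Theorem 3.** Under Assumptions 1–3, Algorithm 2 with $y$ in place of $x$ satisfies, with probability at least $1-\delta$,

$$\mathtt{rgt}_T\le\operatorname{poly}(\beta,G,n_y,m,L,\log(T/\delta))\,(1+J^*)^{2/3}.$$

*Proof.* We have $y=z^o+\Phi^ou$ with $\Phi_k^o=C_oA^{k-1}B$. The proof of Theorem 1 uses the system only through (2) and the bounds $\|z_t\|\le\beta^{O(1)}$ and $\|\Phi_k\|\le\beta^{O(1)}\rho^{k-1}$. The pair $(z^o,\Phi^o)$ satisfies the same relations. ∎

## 7 Conclusions

For an unknown stable linear system with adversarial disturbances and convex costs, the regret can be bounded by $\tilde O((1+J^*)^{2/3})$, and this power of $J^*$ is optimal. A single trajectory suffices, with either state or output feedback. The main limitation is computational, because the tests and cuts involve searches over sets of filters. Whether the same bound can be achieved in polynomial time remains open.

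## References

[1] N. Agarwal, B. Bullins, E. Hazan, S. Kakade, K. Singh. Online control with adversarial disturbances. ICML, 2019.

[2] Y. Xu. Online control via counterfactual tracking. arXiv:2607.13029, 2026.

[3] E. Hazan, S. Kakade, K. Singh. The nonstochastic control problem. ALT, 2020.

[4] M. Simchowitz, K. Singh, E. Hazan. Improper learning for non-stochastic control. COLT, 2020.

[5] X. Chen, E. Hazan. Black-box control for linear dynamical systems. COLT, 2021.

[6] Z. Liu, Y. Chen. Data-driven adversarial online control for unknown linear systems. arXiv:2308.08138, 2023.

[7] M. Simchowitz. Making non-stochastic control (almost) as easy as stochastic. NeurIPS, 2020.

[8] A. Cassel, A. Cohen, T. Koren. Rate-optimal online convex optimization in adaptive linear control. NeurIPS, 2022.

[9] X. Chen, U. Ghai, E. Hazan, A. Megretski. Robust online control with model misspecification. arXiv:2107.07732, 2021.

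[10] G. Goel, N. Agarwal, K. Singh, E. Hazan. Best of both worlds in online control: competitive ratio and policy regret. arXiv:2211.11219, 2022.

[11] N. Cesa-Bianchi, G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

[12] M. Safonov, T.-C. Tsao. The unfalsified control concept and learning. IEEE Trans. Automatic Control, 1997.

[13] J. van Helvoort, B. de Jager, M. Steinbuch. Sufficient conditions for data-driven stability of ellipsoidal unfalsified control. CDC, 2006.

[14] F. Hansen, G. Franklin, R. Kosut. Closed-loop identification via the fractional representation: experiment design. ACC, 1989.

[15] M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[16] S. Bubeck, R. Eldan, Y. T. Lee. Kernel-based methods for bandit convex optimization. J. ACM, 2021.

[17] O. Dekel, J. Ding, T. Koren, Y. Peres. Bandits with switching costs: $T^{2/3}$ regret. STOC, 2014.

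[18] D. Freedman. On tail probabilities for martingales. Annals of Probability, 1975.

[19] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

## A Technical Lemmas

**Lemma A.1.** Let $Z_k\in[0,b]$ be a finite adapted sequence with conditional means $\bar Z_k$. Each of the following holds with probability at least $1-\delta'$.

(a) $\sum Z_k\le2\sum\bar Z_k+b\ln(1/\delta')$.

(b) If $b=1$ and $\sum\bar Z_k\le V$ surely, then $|\sum(Z_k-\bar Z_k)|\le\sqrt{2V\ln(2/\delta')}+\ln(2/\delta')$.

Part (a) is Markov's inequality for the supermartingale $\exp(\sum(Z_k-2\bar Z_k)/b)$. Part (b) follows from Freedman's inequality [18].

**Lemma A.2.** If $X\in\mathcal X$ and $a^2\le k/(2H\ln(k+1))$, then $I+aX$ lies in the convex hull of the truncated products $g_\xi=\prod_{i=1}^k(I+\xi_iX)$, $\xi\in\{\pm1\}^k$.

*Proof.* We use the standard argument for the level-1 inequality [19]. Let $\xi$ be uniform, so that $\mathbb Eg_\xi=I$. If the claim fails, some linear $\phi$ satisfies $\phi(g_\xi-I)\le1<a\phi(X)$ for all $\xi$.

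The polynomial $f(\xi)=1-\phi(g_\xi-I)$ is nonnegative, has mean one, and has degree less than $H$. Its Fourier coefficients have modulus at most one, so $f\le(k+1)^H$. For $Z=\sum_i\xi_i$ we have $\mathbb E[fZ]=-k\phi(X)$. Jensen's inequality gives, for every real $s$,

$$s\,\mathbb E[fZ]\le\ln\mathbb E[fe^{sZ}]\le H\ln(k+1)+s^2k/2.$$

Hence $\phi(X)^2\le2H\ln(k+1)/k$, which contradicts $a\phi(X)>1$. ∎

*Proof of Lemma 3.1.* The first claim is Jensen's inequality. At step $t$, the normalizing integral is multiplied by $\mathbb E_{\pi_t}e^{-\ell_t/N}\le\exp(-(1-b/N)\bar\ell_t/N)$. The set $(1-1/T)W+\mathcal K/T$ has relative volume at least $T^{-d}$, and the total loss on it is at most $\sum\ell_t(W)+b$. Comparing the two resulting bounds on the final integral proves the loss bound. Finally, $\pi_{t+1}\ge(1-\ell_t/N)\pi_t$. The total variation distance between these densities is thus at most $\bar\ell_t/N$, which proves the movement bound. ∎

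## B Proof and Analysis for Section 5.1

### B.1 Proof of Lemma 5.1

For $k\le H_0$, the conditional mean of $\hat\Phi_k$ is $\Phi_k$. Changing one random input changes each entry of $\hat\Phi_k$ by $\tilde O(1/R)$, because $\sum_j\|\Phi_j\|\lesssim1$ and $\|x_t\|\lesssim1$. McDiarmid's inequality and a union bound give $\|\hat\Phi_k-\Phi_k\|\lesssim R^{-1/2}=h/\omega$ for all $k\le H_0$. For these lags, $\varrho^{-k}\le2$.

Since $\varrho\ge\sqrt\rho$, the remaining lags contribute $\tilde O(\rho^{H_0/2})=\tilde O(T^{-10})$. Thus $|\Phi-\hat\Phi|\lesssim h/\omega$, which implies (6). ∎

### B.2 Proof of Lemma 5.2

Norms only increase under cuts, so the first line of (b) follows from (5).

*(a)* In either space, consider the Gram matrix of the current norm relative to the initial norm. A cut multiplies its determinant by $1+1/\omega$. There are at most $T$ cuts, and each has initial dual norm at most $T^4$. All eigenvalues are therefore at most $2T^9$. Hence each space receives at most $2\omega d\ln(2T^9)$ cuts.

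*(b)* The inequality in Definition 4.1 remains true when norms increase. The initial norm of $WX$ is $\tilde O(h)\|W\|\|X\|$. After $k\lesssim\omega$ cuts, it follows that

$$\|WX\|^2\le\big(\tilde O(h^2)+k\gamma^2/\omega\big)\|W\|^2\|X\|^2\lesssim\gamma^2\|W\|^2\|X\|^2.$$

The same argument bounds $\|XY\|$. The bound on $\|XX'\|$ follows from $(YW)X'=Y(WX')$ and the definition of the norm on $\mathcal X$.

*(c)* In the initial frame, the claims hold with $\zeta=z$, $\Delta^0=\Phi-\hat\Phi$ and $K^0=M^*(I+\Delta^0M^*)^{-1}$. We have $|K^0|\le4\beta L$, so $\|\Delta^0\|,\|K^0\|\le1$.

Let $\Omega$ map the initial coordinates to the current ones. It is a product of $\tilde O(\omega)$ block triangular factors. After conjugation by $\operatorname{diag}(I,\sqrt hI)$, each factor and its inverse is within $\tilde O(\sqrt h/\omega)$ of the identity. Consequently,

$$|\Omega_{11}-I|,\ |\Omega_{22}-I|\lesssim\sqrt h,\qquad |\Omega_{12}|\lesssim h,\qquad |\Omega_{21}|\lesssim1.$$

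The first three filters are strictly causal. The same statements hold for $Q=\Omega^{-1}$. Substitution in the two initial relations gives

$$(Q_{11}-\Delta^0Q_{21})r=z+(\Delta^0Q_{22}-Q_{12})v,\qquad (Q_{22}-K^0Q_{12})v=(K^0Q_{11}-Q_{21})r.$$

Both filters on the left are within $\tilde O(\sqrt h)$ of $I$. Inverting them defines $\zeta,\Delta,K$ and proves (c).

*(d)* Put $\alpha=1/\omega$ and assume inductively that $\|\Delta\|,\|K\|\le2$. A controller cut gives $K'=K+\alpha E$ and $\Delta'=(I+\alpha\Delta E)^{-1}\Delta$. With $s=\lambda(K)\in[-2,\alpha]$, the new squared norm of $K'$ is

$$\|K\|^2+\alpha s(s+2+2\alpha)+\alpha^2+\alpha^3\le\|K\|^2+4\alpha^2.$$

By (b) and (8), $\|\Delta'-\Delta\|\lesssim\alpha^2$.

A model cut gives $\Delta'=\Delta+\alpha E$ and $K'=K(I+\alpha EK)^{-1}$. The same computation applies to $\Delta'$, and $\|K'-K\|\lesssim\alpha\gamma\le\alpha^2$. Each cut thus increases each squared norm by at most $\tilde O(\alpha^2)$. By (a), both stay below $1+\tilde O(\alpha)\le4$.

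*(e)* The rule $v_t=(W_tr)_t$ is equivalent to

$$u_t=\big((W_t\Omega_{11}-\Omega_{21})(x-\hat\Phi u)+(I-\Omega_{22}+W_t\Omega_{12})u\big)_t.$$

The right side uses only observed states and past inputs. Since $x-\hat\Phi u=z+\Delta^0u$ and $\|W_t\|\le2$, we get $\|u_t\|\le\tilde O(1)+\frac12\max_{s<t}\|u_s\|$. This also holds in Stage 1. Induction over $t$ bounds $u_t$, and (2) bounds $x_t$. None of the hidden factors in this subsection involves $G$. ∎

## C Proof and Analysis for Section 5.2

We prove Lemma 5.3 in three steps. Sums run over the phase, which starts at time $t_0$.

*Step 1: transients.* Put $g_t=(I-\Delta W_t)^{-1}$ and

$$e_t=T^{-20}+\varrho^{t-t_0}+\sum_{t_0<s\le t}\varrho^{t-s}|W_s-W_{s-1}|,\qquad \mathcal E=\sum_te_t.$$

For fixed $t$, let $\xi=v-W_tr$. Then $\xi_s=((W_s-W_t)r)_s$ for $t_0\le s\le t$, and $\|\xi_s\|\lesssim1$ for $s<t_0$. Hence $\sup_k\varrho^k\|\xi_{t-k}\|\lesssim e_t$. By (7),

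$$r=g_t\zeta+g_t\Delta\xi,\qquad (x;u)=P^{-1}(I;W_t)r+P^{-1}(0;\xi).$$

Now (3) and Assumption 3 give

$$|\hat F_t(\Theta)-F_t(\Theta g_t)|\lesssim(1+|\Theta|)^2e_t,\qquad |c_t(x_t,u_t)-\hat F_t((I;W_t))|\lesssim e_t.\tag{11}$$

By (8), $\|g_t^{\pm1}-I\|\le8$. Lemma 5.2(b) then gives $\mathcal B(a)g_t^{\pm1}\subset\mathcal B(a+1)$ for $a=1,2,3$. Define the deterministic quantities $\chi_t^-=\max_{\mathcal B(2)}F_t$ and $\chi_t^+=\max_{\mathcal B(4)}F_t$. They are $\tilde O(1)$, and (11) gives

$$\chi_t^--\tilde O(e_t)\le\chi_t\le\chi_t^++\tilde O(e_t).\tag{12}$$

Each tick accounts for at most $2\omega$ of the clock, so $\sum_{\rm regular}\chi_t\le2\omega\tau$.

*Step 2: regular steps.* Write $I+X=(I-\Delta K)^{-1}(I-\Delta W_t)$. Then $X=(I-\Delta K)^{-1}\Delta(K-W_t)$, so $\|X\|\le8+\tilde O(\gamma)\le9$. By (11),

$$\hat F_t((I;K)(I+X))=c_t^*+\tilde O(e_t).$$

With $\vartheta=3/N$ and $X'=-(1-\vartheta)X/\vartheta$, we have the identity

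$$(I;(1-\vartheta)K)=(1-\vartheta)\,(I;K)(I+X)+\vartheta\,(I+X';KX').$$

Here $\|X'\|\le3N$ and $\|KX'\|\lesssim\gamma N=\omega^{-3}$, so the last point lies in $\mathcal B(3)$. By convexity,

$$\ell_t((1-\vartheta)K)\le c_t^*+3\chi_t/N+\tilde O(e_t).$$

Note that $6\omega\tau/N\le R$. Over the regular steps of any initial segment, Lemma 3.1 therefore yields

$$(1-\tilde O(1/N))\sum\bar\ell_t\le\sum c_t^*+\tilde O(R+\mathcal E).\tag{13}$$

By Lemma A.1(a), there are $\tilde O(R)$ probes with probability at least $1-\delta/(8T)$. The movement bound of Lemma 3.1 then gives $\mathcal E\lesssim R+\sum\bar\ell_t/N$. Combining this with (13) for the whole phase, and using $\sum c_t^*\le N^3$ and $R\le N^3$, we obtain

$$\sum\bar\ell_t\lesssim N^3,\qquad \mathcal E\lesssim R.\tag{14}$$

By (11), (13) and (14), the regular steps of any initial segment have regret at most $\tilde O(R)$.

*Step 3: probes.* For a set $\mathcal T$ of times, let $\varphi(\mathcal T)=\min\{R,\sum_{t\in\mathcal T}\chi_t^-\}$. This function is monotone and subadditive. Let $\Sigma$ be the sum of $\varphi(U^+)$ over the intervals $U$ in which a probe is launched.

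Let $\mathcal U$ be as in Section 5.3, using the ticks that occur if the phase is not completed. The value $\varphi(U^+)$ is determined at the first tick of $U$, before the random draw. By Lemma A.1(a), with probability at least $1-\delta/(8T)$,

$$\Sigma\lesssim p\sum_{U\in\mathcal U}\varphi(U^+)+R.$$

Fix a level. Split each $U^+$ of that level into regular steps, pieces of probes, and times after the phase. At most one interval extends beyond the phase. Every $U\in\mathcal U$ contains a tick and probes contain none, so each probe meets at most two intervals of the level. By (12) and (14),

$$\sum_{U\in\mathcal U}\varphi(U^+)\le\iota\Big(\sum_{\rm regular}\chi_t^-+2\Sigma+R\Big)\lesssim\omega\tau+\Sigma.$$

Since $p\le\omega^{-2}$, it follows that $\Sigma\lesssim\omega R$.

During a probe, $(I;V_i)g_t\in\mathcal B(2)$, so $c_t(x_t,u_t)\le\chi_t^-+\tilde O(e_t)$. The sum of $e_t$ over one probe is $\tilde O(1)$. With the abort rule, a probe therefore costs at most $\varphi(U^+)+\tilde O(1)$. All probes together cost $\tilde O(\omega R)$, and $c_t^*\ge0$. This proves the lemma. It also shows that at most $\tilde O(\omega)$ probes are aborted. ∎

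## D Proof and Analysis for Section 5.3

### D.1 Proof of Lemma 5.4

We intersect the event of Appendix C with one more concentration event.

*(i)* Fix $i$ and $\Theta$. At each tick, let $Z_k=\psi_U(\Theta)$ if a probe of type $i$ is launched in an interval $U$, and $Z_k=0$ otherwise. The conditional means sum to $p\sum_{U\in\mathcal U}\psi_U(\Theta)=R\Psi(\Theta)\le\iota R$.

Apply Lemma A.1(b) for every $i$ on a $T^{-5}$-net of the truncated filters with $|\Theta|\le4\omega$. The net has logarithmic size $\tilde O(1)$, and each $\psi_U$ is $T^2$-Lipschitz on this ball. Outside an additional event of probability $\delta/(4T)$, uniformly in $i$ and $\Theta$,

$$\Big|\frac1R\sum_{\text{probes of type }i}\psi_U(\Theta)-\Psi(\Theta)\Big|\lesssim R^{-1/2}=h/\omega.$$

Removing the aborted probes changes the average by $\tilde O(\omega/R)$. On the set $U^\circ$ of an unaborted probe, we have $e_t\lesssim T^{-20}$ and $g_t=(I-\Delta V_i)^{-1}$. Now (11) proves (i).

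*(ii)* Each time lies in $\iota$ dyadic intervals, so $\Psi(\Theta^*)\le\iota(N^3+1)/\tau\lesssim\omega^{-2}$.

*(iii)* For consecutive ticks $s<s'$, take the smallest dyadic interval $U$ containing both. It belongs to $\mathcal U$, and its midpoint separates the two ticks. Different pairs therefore give different intervals. The set $U^\circ$ contains $(s,s']$ except for at most $H$ steps.

By (14), at least $\tau/2$ pairs satisfy $\sum_{s<t\le s'}e_t\le1$. For each of them, (12) gives

$$\sum_{t\in U^\circ}\chi_t^+\ge\omega-\tilde O(1)\ge1.$$

By Auerbach's lemma, a symmetric convex body of dimension at most $d$ lies in the convex hull of $2d$ points of its $d$-fold dilate. Thus $\mathcal B(4)\subset\operatorname{conv}\{\Theta_1,\dots,\Theta_{2d}\}$ with $\Theta_l\in\mathcal B(4d)$, and $\chi_t^+\le\sum_lF_t(\Theta_l)$. It follows that $\sum_l\Psi(\Theta_l)\ge1/2$, which proves (iii). ∎

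### D.2 Proof of Lemma 5.5

Call $g\in I+\mathcal X$ a *symmetry* if $|g-I|\le\omega h$ and

$$|\Psi(\Theta g)-\Psi(\Theta)|\le6h\qquad\text{for all }|\Theta|\le\omega/2.$$

The symmetries form a compact set containing $I$. Let $\Gamma_k$ be the convex hull of the products of $k$ symmetries. By bilinearity, $\Gamma_k\Gamma_l\subset\Gamma_{k+l}$.

We take $\Gamma=\Gamma_k$ with $k=\omega^{12}N$. A product $g$ of at most $k$ symmetries has $|g|\le(1+\omega h)^k\le2$. For $|\Theta|\le\omega/4$, telescoping gives $\Psi(\Theta g)\le\Psi(\Theta)+6hk\le\Psi(\Theta)+\omega^{-2}$. With (10), this proves (b). We prove (a) in three steps.

*Step 1: $I+X\in\Gamma_1$ whenever $\|X\|\le\omega^{-4}$.* By separation, it suffices to find, for each functional $\nu$ on $\mathcal X$ with $\|\nu\|_*=1$, a symmetry $g$ with $\nu(g-I)\ge\omega^{-4}$.

We have $\nu(YW)=1$ for some unit vectors $Y,W$. Expanding $W$ in the basis $(E_i)$ shows that, for some $i$, the functional $\mu(Y)=\nu(YE_i)$ has $\|\mu\|_*\ge d^{-1/2}$.

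Suppose first that $|\mu|_*>T^3\|\mu\|_*$. Choose $Y$ with $|Y|\le T^{-3}$ and $\mu(Y)\ge\|\mu\|_*$. By (9), $g=I+YV_i$ is a symmetry, and $\nu(g-I)\ge\omega^{-2}d^{-1/2}\ge\omega^{-4}$.

Suppose instead that $|\mu|_*\le T^3\|\mu\|_*$. Lemma 5.2(b) gives $|\mu(XY)|=|\nu(X(YE_i))|\lesssim\gamma\|X\|\|Y\|$. Hence both $\pm\mu/\|\mu\|_*$ are model cuts. Neither retains $S_{\mathcal D}$, so there are $Y,Y'\in S_{\mathcal D}$ with $\mu(Y'-Y)\ge2\|\mu\|_*/\omega$. Put

$$g=(I-YV_i)(I-Y'V_i)^{-1}=I+(Y'-Y)V_i(I-Y'V_i)^{-1}.$$

Then $|g-I|\lesssim h$ and $\nu(g-I)\ge2\omega^{-3}d^{-1/2}-\tilde O(\gamma)\ge\omega^{-4}$.

Let $|\Theta|\le\omega/2$. By the definition of $S_{\mathcal D}$, both $\hat\Psi_0(\Theta g)$ and $\hat\Psi_0(\Theta)$ are within $2h$ of

$$\hat\Psi_i(\Theta g(I-Y'V_i))=\hat\Psi_i(\Theta(I-YV_i)).$$

By (i), $\hat\Psi_0$ is within $h$ of $\Psi$ at both points. Hence $g$ is a symmetry.

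*Step 2: larger perturbations.* Let $\|X\|\le\omega^2N$ and $l=2\omega^6N$. Then

$$I+X=\prod_{i=1}^l\Big(I+\frac1l\Big(I+\frac{i-1}lX\Big)^{-1}X\Big).$$

By (8) and Step 1, each factor lies in $\Gamma_1$. Thus $I\pm X\in\Gamma_l$. Now apply Lemma A.2 with $\omega^5$ factors and $a=6\omega^2$. It shows that $I+X\in\Gamma_{2\omega^{11}N}$ whenever $\|X\|\le6\omega^4N=6\omega/\gamma$.

*Step 3: products.* We may assume $j<H$, since otherwise the product vanishes. For independent uniform signs $\xi_i$,

$$I+X_1\cdots X_j=\mathbb E\big[(1+\xi_1\cdots\xi_j)(I+\xi_1X_1)\cdots(I+\xi_jX_j)\big].$$

The weight $1+\xi_1\cdots\xi_j$ is nonnegative and has mean one. By Step 2, the right side lies in $\Gamma_{2H\omega^{11}N}\subset\Gamma$. ∎

### D.3 Proof of Lemma 5.6

By (i), both $\hat\Psi_i(\Theta(I-\Delta V_i))$ and $\hat\Psi_0(\Theta)$ are within $h$ of $\Psi(\Theta)$ when $|\Theta|\le\omega$. Hence $\Delta\in S_{\mathcal D}$.

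Suppose that no model cut retains $S_{\mathcal D}$, and take $\Gamma$ from Lemma 5.5. We have $(I;K)=\Theta^*(I-\Delta K)$ and $I-\Delta K\in\Gamma$. By (ii), $\Psi((I;K))\lesssim\omega^{-2}$. By (i), $K\in S_{\mathcal W}$.

*Separation.* Let $\mathcal C=\operatorname{conv}\{(I;W)g:\ W\in S_{\mathcal W},\ g\in\Gamma\}$. By (i), Lemma 5.5(b) and (10), $\Psi\lesssim1/\omega$ on $\mathcal C$. By (iii) and (9), the $|\cdot|$-distance from $\Theta^\dagger$ to $\mathcal C$ is at least $T^{-2}$. So there are functionals $\nu$ on $\mathcal X$ and $\lambda$ on $\mathcal W$, with $|\lambda|_*\le1$, such that

$$\nu(g-I-X^\dagger)+\lambda(Wg-W^\dagger)\le-T^{-2}\qquad(W\in S_{\mathcal W},\ g\in\Gamma).\tag{15}$$

For $W\in S_{\mathcal W}$, we have $\|WX^\dagger-W^\dagger\|\le\tilde O(\gamma N+\omega^{-2})\le1/\omega$. Put $a_0=\|\lambda\|_*$. Taking $g=I+X^\dagger$ in (15), and recalling that $S_{\mathcal W}$ is nonempty, gives

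$$a_0\ge T^{-2}/3,\qquad \lambda(W)\le a_0/\omega\quad(W\in S_{\mathcal W}).\tag{16}$$

*Construction of the cut.* The functional $\lambda/a_0$ may violate the product condition of Definition 4.1, so we modify it. For $j\ge0$, let

$$a_j=\max\{\lambda(WX_1\cdots X_j):\ \|W\|\le1,\ \|X_i\|\le1/\gamma\}.$$

These numbers vanish for $j\ge H$. Choose $j$ for which $a_j$ is largest, and let $\Pi=X_1\cdots X_j$ attain it, with $\Pi=I$ if $j=0$. If $j\ge1$, choose the sign of $X_1$ so that $\nu(\Pi)\ge0$. Define

$$\lambda'(W)=\lambda(W\Pi)/a_j.$$

Then $\|\lambda'\|_*=1$. Since $|X_i|\le\tilde O(h/\gamma)\le1$, we have $|\lambda'|_*\le1/a_0\le T^3$. Moreover,

$$|\lambda'(WX)|\le\gamma\frac{a_{j+1}}{a_j}\|W\|\|X\|\le\gamma\|W\|\|X\|.$$

Thus $\lambda'$ is a controller cut.

If $j=0$, it retains $S_{\mathcal W}$ by (16). If $j\ge1$, take $g=I+X^\dagger+3\omega\Pi$. This is the midpoint of $I+2X^\dagger$ and $I+(6\omega X_1)X_2\cdots X_j$, so it lies in $\Gamma$. For $W\in S_{\mathcal W}$, inequality (15) and $\nu(\Pi)\ge0$ give

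$$3\omega\,\lambda(W\Pi)\le-\lambda(W+WX^\dagger-W^\dagger)\le3a_0\le3a_j.$$

Hence $\lambda'(W)\le1/\omega$. ∎

## E Proof of Theorem 2

Put $\ell=\lfloor\log_2T\rfloor+1$ and

$$S=c\Lambda^{2/3}/\ell,\qquad \sigma=\Lambda S/(8T),\qquad \theta_0=S^2/T,$$

where $c$ is a small absolute constant. For $C_2$ large enough, $S\ge16$ and $\theta_0\le\sigma/2\le1/2$. The construction makes informative steps rare and unpredictable, so that large inputs seldom reveal anything.

*The instance.* Mark each time $3\le t<T$ independently with probability $1/S$. Let $s_1<s_2<\cdots$ be the marked times.

For $i\ge1$, let $i'$ be $i$ minus the largest power of two dividing $i$. The multi-scale random walk is $Z_0=0$, $Z_i=Z_{i'}+\mathcal N(0,1)$, with independent increments. By [17], for indices up to $T$, each $Z_i$ is a sum of at most $\ell$ increments, and each $k$ satisfies $i'<k\le i$ for at most $\ell$ indices $i$. In particular, each index equals $i'$ for at most $\ell$ indices $i$.

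Let $\xi_{s_i}=\sigma Z_i/(8\ell)$. At unmarked times, let $\xi_t\sim\mathcal N(0,1/(8\ell))$ independently. For $\theta\in\{0,\pm\theta_0\}$, take

$$A=\begin{pmatrix}0&0\\ \theta&0\end{pmatrix},\quad B=\begin{pmatrix}1\\0\end{pmatrix},\quad w_0=\begin{pmatrix}1\\0\end{pmatrix},\quad w_t=\begin{pmatrix}1\\ \xi_{t+1}-\theta\end{pmatrix}\ \ (t\ge1).$$

The pair is controllable when $\theta\ne0$. We have $x_t^{(1)}=u_{t-1}+1$, with the convention $u_{-1}=-1$, and $x_t^{(2)}=\theta u_{t-2}+\xi_t$ for $t\ge2$. The costs are

$$c_t(x,u)=|u+1-x^{(1)}|+(|u|-1)_++\mathbf 1\{t\text{ is marked}\}\,(x^{(2)}+\sigma)_+.$$

Let $\mathcal P=\sum_t\big(|u_t-u_{t-1}|+(|u_t|-1)_+\big)$ be the total of the first two terms. Let $\bar u_t$ be $u_t$ clipped to $[-1,1]$.

*The regret.* Let $\mathcal G$ be the event that the number of marks lies in $[T/(2S),2T/S]$, that $|\xi_t|\le\sigma/2$ at all marks, and that $|\xi_t|\le1$ at all times. Chernoff and Gaussian tail bounds give $\Pr(\mathcal G)\ge7/8$.

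For $\theta\ne0$, the ADAC $M=(-\operatorname{sgn}\theta,0)$ plays $u_0=0$ and then $u_t=-\operatorname{sgn}\theta$. On $\mathcal G$, this gives $J^*\le2+3\Lambda/8$ and

$$\mathtt{rgt}_T\ge\frac{\mathcal P}2-2+\theta_0\sum_i\big(1+\operatorname{sgn}(\theta)\,\bar u_{s_i-2}\big).$$

Let $\mathcal A_\pm$ be the event that $\mathcal P>S$ or $\pm\sum_i\bar u_{s_i-2}\ge0$. For $\theta=\pm\theta_0$, the regret on $\mathcal A_\pm\cap\mathcal G$ is at least $S/2-2$.

*The information.* Modify the learner as follows. As soon as its next input would make the accumulated penalty exceed $S$, it repeats its last clipped input forever. The events $\mathcal A_\pm$ of the original learner are determined by the random seed and the observations of the modified learner. Let $\mathbb P_\theta$ be their joint law.

For the modified learner, put $a_i=u_{s_i-2}$ and $a_0=0$. The chain rule for relative entropy gives

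$$\mathrm{KL}(\mathbb P_0\|\mathbb P_{\pm\theta_0})\le4\ell\theta_0^2\,\mathbb E_0\sum_tu_t^2+\frac{32\ell^2\theta_0^2}{\sigma^2}\,\mathbb E_0\sum_i(a_i-a_{i'})^2.$$

The first sum is at most $2T+2S^2\le4T$. For the second, write $a_i=\bar a_i+b_i$, where $\bar a_i$ is the clipped value. The clipped inputs have total variation at most $S$, so $\sum_i(\bar a_i-\bar a_{i'})^2\le2\ell(S+1)$. The mark at time $t$ is independent of $u_{t-2}$, so

$$\mathbb E_0\sum_i(b_i-b_{i'})^2\le2(\ell+1)\,\mathbb E_0\sum_ib_i^2\le\frac{2(\ell+1)}S\,\mathbb E_0\sum_t(|u_t|-1)_+^2\le2(\ell+1)S.$$

The relative entropy is therefore $O(\ell S^4/T+\ell^3S^3/\Lambda^2)=O(c^3)$, using $\Lambda\le T^{3/8}$. For small $c$, Pinsker's inequality bounds the total variation distance by $1/8$.

One of $\mathcal A_+,\mathcal A_-$ has $\mathbb P_0$-probability at least $1/2$. Under the corresponding sign of $\theta$, the event $\mathcal A_\pm\cap\mathcal G$ has probability at least $1/4$. By averaging, some fixed realization of the marks and noise in $\mathcal G$ gives regret at least $S/2-2$ with probability at least $1/4$.

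Finally, replace $|\cdot|$ and $(\cdot)_+$ in the costs by smooth, nonnegative, convex, $1$-Lipschitz approximations within $1/(4T)$, the second one nondecreasing. This changes the total cost of every trajectory by at most one and reveals no new information. The argument then gives $J^*\le\Lambda$ and regret at least $S/2-4\ge S/4$. ∎
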